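\documentclass[12pt]{article}

\usepackage{amsmath,amsthm}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\Large\textbf{A Short Proof of the Sharp Bounds between Dependence Coefficients of
Bivariate Extreme Value Copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Lebedev's sharp bounds on Spearman's $\rho$ and Kendall's
$\tau$ for a bivariate extreme value copula with a given upper tail dependence
coefficient $\lambda$. After a fractional linear change of variables, $\rho$ is the
area under a concave function inside a triangle. The coefficient $\tau$ is the
integral, against a measure of mass $\lambda$, of a ratio lying between
$1/(2-\lambda)$ and~$1$. All four bounds and their attainment are read off from these
descriptions, with no optimization over a family of copulas.
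\end{abstract}

\section{Introduction}

Copulas separate the dependence between random variables from their individual
distributions. In practice this dependence is often summarized by a single number,
and one would like to know how much one such number says about another.

A (bivariate) \emph{copula\/} $C$ is a distribution function on $[0,1]^2$ with
uniform margins; see \cite{Nel} for the general theory. We deal with three
coefficients.

1. \emph{Spearman's coefficient\/}
$\rho=12\int_0^1\int_0^1C(u,v)\,du\,dv-3$.

2. \emph{Kendall's coefficient\/}
$\tau=4\int_0^1\int_0^1C(u,v)\,dC(u,v)-1$.

3. The \emph{upper tail dependence coefficient\/}
$\lambda=2-\lim_{t\uparrow1}(1-C(t,t))/(1-t)$.

\emph{Extreme value copulas\/} describe the limiting dependence of componentwise
maxima. By Pickands' representation, they are exactly the functions
\begin{equation}\label{pick}
C(u,v)=(uv)^{A(\ln v/\ln(uv))},\qquad 0<u,v<1,
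\end{equation}
where the \emph{dependence function\/} $A$ is convex on $[0,1]$ and
$\max\{t,1-t\}\le A(t)\le1$. In particular, $A(0)=A(1)=1$, the right derivative $A'$
is nondecreasing with values in $[-1,1]$, and $dA'$ is a finite nonnegative measure on
$(0,1)$. For every such $A$, smooth or not, we have the classical formulas (see
\cite{GKR,GS,Hurl})
\begin{equation}\label{form}
\rho=12\int_0^1\frac{dt}{(1+A(t))^2}-3,\qquad
\tau=\int_0^1\frac{t(1-t)}{A(t)}\,dA'(t),\qquad
\lambda=2-2A(1/2).
\end{equation}
We use no facts about copulas other than \eqref{pick} and \eqref{form}.

The possible pairs $(\tau,\rho)$ for arbitrary copulas were determined in \cite{SPT}.
For extreme value copulas, the Hutchinson--Lai inequalities between these coefficients
were studied in \cite{Hurl}, and the sharp bound $\rho\ge3\tau/(2+\tau)$ was obtained
in \cite{MT}.

Lebedev \cite{Leb} gave the sharp bounds on $\rho$ and $\tau$ in terms of $\lambda$
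(Theorem~2 below). His proof also starts from \eqref{pick} and \eqref{form}. It places
$C$ between a Marshall--Olkin copula and a member of a one-parameter family, evaluates
both coefficients on that family, maximizes over the parameter, and invokes
monotonicity in the concordance order. The same inequalities follow by putting $t=1/2$
in the envelopes for $A$ found by Kamnitui, Genest and Trutschnig
\cite[Theorems~2.3 and~3.4]{KGT}, who also rely on explicit calculations with
piecewise linear functions.

Two earlier ideas are close to our argument. Dombry, Ribatet and Stoev
\cite[Lemma~1 and Theorem~4]{DRS} obtain $\tau\le\lambda$ by a pointwise estimate in a
spectral representation, and our proof of that one inequality is their estimate written
in terms of $A$. Molchanov \cite[Section~5]{Mol} expresses $\rho$ through the area of a
polar convex set, and the area formula in Lemma~1 is his formula in other coordinates.

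Our contribution is to observe that, in these coordinates, both bounds on $\rho$ are
immediate from concavity, and that the estimate for $\tau$ has an equally short sharp
counterpart from below. We first recall Lebedev's pointwise bounds, so that both
theorems of \cite{Leb} are covered, and then turn to the coefficients.

\section{Main Results and Discussion}

Put $m(t)=\min\{t,1-t\}$ and $M(t)=\max\{t,1-t\}$, so that $m+M=1$ and $mM=t(1-t)$.
For $\lambda\in[0,1]$, the dependence functions
$$
A_-=1-\lambda m,\qquad A_+=\max\{M,\,1-\lambda/2\}
$$
take the value $1-\lambda/2$ at $t=1/2$. Thus their copulas
$$
C_-(u,v)=\min\{u^{1-\lambda}v,\,uv^{1-\lambda}\},\qquad
C_+(u,v)=\min\{u,\,v,\,(uv)^{1-\lambda/2}\}
$$
have tail coefficient $\lambda$. The first is the Marshall--Olkin copula with both
parameters equal to $\lambda$. Any dependence function with tail coefficient $\lambda$
lies below its chords over $[0,1/2]$ and $[1/2,1]$, so
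\begin{equation}\label{chord}
M\le A\le 1-\lambda m.
\end{equation}

\begin{theorem}[\cite{Leb}]
Let\/ $C$ be a bivariate extreme value copula with tail coefficient\/ $\lambda$. Then
for some\/ $a,b\ge0$ with\/ $a+b=\lambda$\textup,
\begin{equation}\label{point}
C_-(u,v)\le C(u,v)\le\min\{u,\,v,\,u^{1-a}v^{1-b}\}.
\end{equation}
Both bounds are extreme value copulas with tail coefficient\/ $\lambda$.
\end{theorem}

\begin{proof}
Let $L(t)=(1-a)(1-t)+(1-b)t$ be a supporting line of $A$ at $1/2$. Comparing $L$ with
$A$ at $0$, $1$ and $1/2$ gives $a,b\ge0$ and $a+b=\lambda$. Then $\max\{M,L\}$ is a
dependence function equal to $1-\lambda/2$ at $1/2$, and $\max\{M,L\}\le A\le A_-$.
Now apply \eqref{pick}.
\end{proof}

This is Lebedev's own argument, and Theorem~1 is not used in the proof of Theorem~2.
What we need instead is the following description of $\rho$.

\begin{lemma}
For a bivariate extreme value copula with tail coefficient\/ $\lambda$\textup, put\/
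$r=3\lambda/(4-\lambda)$. There is a concave function\/ $f$ on\/ $[-1,1]$ such that
$$
0\le f(x)\le1-|x|,\qquad f(0)=r,\qquad \rho=\int_{-1}^1f(x)\,dx.
$$
For\/ $C_-$ it is\/ $r(1-|x|)$\textup, and for\/ $C_+$ it is\/ $\min\{r,1-|x|\}$.
\end{lemma}

\begin{proof}
The set $E=\{(t,s):0\le t\le1,\ A(t)\le s\le1\}$ is compact and convex. It lies in the
triangle $T$ with vertices $(0,1)$, $(1,1)$, $(1/2,1/2)$ and contains its top side.
On $T$ consider the injective map
$$
\Phi(t,s)=(x,y)=\left(\frac{4t-2}{1+s},\ \frac{3-3s}{1+s}\right).
$$
Its coordinates are affine functions divided by a common positive affine function, so
it maps segments onto segments. Hence $\Phi(T)$ is the triangle with vertices $(-1,0)$,
$(1,0)$, $(0,1)$, and $\Phi(E)$ is a compact convex subset of it containing its base.
Thus $\Phi(E)$ is the region between the base and the graph of a concave function $f$
with $0\le f(x)\le1-|x|$. Since $x=0$ means $t=1/2$, and $y$ is a decreasing function of
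$s$ alone, the equality $\Phi(1/2,1-\lambda/2)=(0,r)$ gives $f(0)=r$. The Jacobian
determinant of $\Phi$ is $-24/(1+s)^3$, so by \eqref{form}
$$
\int_{-1}^1f(x)\,dx=\int_0^1\int_{A(t)}^1\frac{24\,ds\,dt}{(1+s)^3}
=\int_0^1\left(\frac{12}{(1+A(t))^2}-3\right)dt=\rho.
$$

For $C_-$, the set $E$ is a triangle, and its image has vertices $(\pm1,0)$ and
$(0,r)$. For $C_+$, we have $E=T\cap\{s\ge1-\lambda/2\}$, with image
$\Phi(T)\cap\{y\le r\}$.
\end{proof}

\begin{theorem}[\cite{Leb}]
Every bivariate extreme value copula with tail coefficient\/ $\lambda\in[0,1]$
satisfies
\begin{equation}\label{brho}
\frac{3\lambda}{4-\lambda}\le\rho\le1-16\left(\frac{1-\lambda}{4-\lambda}\right)^2
\end{equation}
and
\begin{equation}\label{btau}
\frac{\lambda}{2-\lambda}\le\tau\le\lambda.
\end{equation}
The copula\/ $C_-$ attains both lower bounds\textup, and\/ $C_+$ attains both upper
bounds.
\end{theorem}

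\begin{proof}
Take $f$ from Lemma~1. For $0\le x\le1$, concavity gives $f(\pm x)\ge r(1-x)$ and
$f(x)+f(-x)\le2f(0)=2r$. As also $f(\pm x)\le1-x$, we have
\begin{equation}\label{sym}
2r(1-x)\le f(x)+f(-x)\le2\min\{r,1-x\},
\end{equation}
with equality on the left for $C_-$ and on the right for $C_+$. Integration over
$[0,1]$ yields $r\le\rho\le1-(1-r)^2$. This is \eqref{brho}, because
$1-r=4(1-\lambda)/(4-\lambda)$.

For $\tau$, formulas \eqref{form} and an integration by parts, in which $m(0)=m(1)=0$,
give
$$
\tau=\int_0^1\frac{M}{A}\,m\,dA',\qquad
\int_0^1m\,dA'=\int_{1/2}^1A'\,dt-\int_0^{1/2}A'\,dt=2-2A(1/2)=\lambda.
$$
By \eqref{chord},
\begin{equation}\label{ratio}
M\le A\le M+(1-\lambda)m\le(2-\lambda)M.
\end{equation}
So $1/(2-\lambda)\le M/A\le1$, and \eqref{btau} follows. The measure $dA_-'$ is
concentrated at $1/2$, where $M/A_-=1/(2-\lambda)$. The measure $dA_+'$ is concentrated
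at $\lambda/2$ and $1-\lambda/2$, where $M/A_+=1$. Hence the two bounds are attained as
stated.
\end{proof}

The upper estimate in \eqref{sym} is a Steiner symmetrization of $\Phi(E)$ about the
vertical axis. The change of variables is what makes it work. Averaging $A(t)$ with
$A(1-t)$ directly can only lower $\rho$, since $(1+s)^{-2}$ is convex, and this is the
wrong direction for an upper bound. The polar set used by Molchanov is, up to a
dilation, the region under the curve $(\xi,\eta)=(1-t,t)/(1+A(t))$; the graph of $f$ is
the image of this curve under $x=2(\eta-\xi)$, $y=6(\xi+\eta)-3$.

The proof also shows when the extremal copula is unique. Note that $f$ is continuous
and determines $A$. Equality on the left of \eqref{brho} forces $f(x)=r(1-|x|)$.
Equality on the right forces $f(x)=1-|x|$ for $|x|\ge1-r$; concavity and \eqref{sym}
then give $f=r$ elsewhere. Thus $C_-$ and $C_+$ are the only extremal copulas for
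$\rho$. If $\lambda<1$, the last inequality in \eqref{ratio} is strict for $t\ne1/2$, so
equality on the left of \eqref{btau} forces $dA'$ to be concentrated at $1/2$, that is,
$C=C_-$. If $\lambda=1$, then $A=M$ in any case. By contrast, $\tau=\lambda$ whenever
$dA'$ vanishes on the set $\{A>M\}$. This covers every copula on the right of
\eqref{point}, in agreement with the calculation in \cite{Leb}.

Finally, as noted in \cite{Leb}, Blomqvist's coefficient $\beta=4C(1/2,1/2)-1$ of an
extreme value copula equals $2^\lambda-1$. Substituting $\lambda=\log_2(1+\beta)$ in
Theorem~2 therefore gives the sharp bounds for a given $\beta$.

\end{document}
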